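\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newcommand{\pw}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Strategyproof Pathways That Miss the Facility:\\ A Deterministic 3-Approximation on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner builds one pathway to shorten the trips of $n$ agents with private locations to a fixed facility. Ending the pathway at the facility is weakly better for every agent than ending it anywhere else. We ask what a strategyproof (SP) planner can gain by missing the facility on purpose. In the real-line model of [Chan and Wang, AAMAS 2023], where traversal is free, the best known deterministic approximation ratio for social cost was $n$, and $n-1$ is unavoidable if pathways always end at the facility. We give a deterministic SP mechanism with ratio $3$, equal to the guarantee that [Chan, Lin, and Wang, 2026] obtain with randomization. Hence their lower bound of $n-1$ for group-strategyproof mechanisms does not extend to SP mechanisms, a question they left open. We also raise their SP lower bound from $2$ to $2.09$ for large $n$. We then consider their model of two regions separated by an obstacle, in which the geometry limits how far a pathway can miss. For free traversal, the optimal deterministic SP ratio for social cost is $\Theta(\min\{n,\sqrt D\})$, where $D\ge1$ is the ratio of the regions' lengths. For regions of equal length, we obtain ratio $3$ for every traversal cost $k\in[0,1)$.
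\end{abstract}

\section{Introduction}\label{sec:intro}

A hospital or a school is hard to move once it is built. A planner who wants to improve access to it can add a shuttle line, a bridge, or some other pathway. The best position for the pathway depends on where its users live, and users may misstate this in order to draw the pathway toward themselves.

One of the planner's two decisions appears to need no thought. Wherever users enter the pathway, they should leave it at the facility. An exit at distance $h$ from the facility adds $h$ to every trip along the pathway and helps nobody. We call $h$ the \emph{fee} of the pathway, although no money changes hands and the social cost counts it in full.

\paragraph*{Existing Bounds for Deterministic Pathways}
Chan and Wang~\cite{CW} introduced the problem on the real line and gave a deterministic strategyproof (SP) $n$-approximation for social cost. Chan, Lin, and Wang~\cite{CLW} proved a lower bound of $2$ for all deterministic SP mechanisms. They also proved a lower bound of $n-1$ for two subclasses: group-strategyproof (GSP) mechanisms, and SP mechanisms whose fee is always zero. The possibility of a positive fee is the only thing that keeps their proof from covering all SP mechanisms, and they left that case open. For two regions separated by an obstacle, with free traversal, they did obtain $n-1$ under SP alone, by making one region so short that no significant fee fits inside it.

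In these arguments the fee is a technical obstruction. We treat it as a resource and ask: \emph{how much can a planner gain by missing the facility, and how much room does it need to do so?}

\subsection{Our Contributions}

All our results concern deterministic mechanisms and social cost.

\begin{itemize}
\item In the real-line model, our mechanism \textsc{BalancedFee} is SP and has approximation ratio $3$ (Theorem~\ref{thm:main}). Pathways that no agent would choose thus reduce the optimal ratio from linear to constant. This settles the question of \cite{CLW} in the negative and separates SP from GSP by a factor linear in $n$. The ratio equals that of the randomized proportional mechanism~\cite{CW,CLW}.

\item In the same model, every SP mechanism has ratio greater than $2.09$ when $n\ge1.1\cdot10^6$ (Theorem~\ref{thm:lower}). The previous lower bound of $2$ is therefore not tight for large $n$.

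\item In the obstacle model with free traversal, we determine the optimal SP ratio, up to absolute constants, for every position of the obstacle. If one region is $D\ge1$ times as long as the other, the ratio lies between $\frac15\min\{n,\sqrt D\}$ and $\min\{n,1+\sqrt{8D}\}$ (Theorems~\ref{thm:capped} and~\ref{thm:obstacle-lower}). In particular, it is bounded in $n$ for each fixed obstacle.

\item When the regions have equal length, we give an SP $3$-approximation for every traversal cost $k\in[0,1)$ (Theorem~\ref{thm:central}). The previous deterministic bound for this case was $\frac{n}{1+k(n-1)}$~\cite{CLW}.
\end{itemize}

\subsection{Related Work}

\paragraph*{Pathways and Prelocated Facilities.}
These problems belong to approximate mechanism design without money~\cite{PT}. Other pathway models allow costly or multiple shortcuts~\cite{CFLW}, or require agents to cross an obstacle~\cite{CLQW}. Qin, Fang, and Liu~\cite{QFL} add a second facility to a prelocated one, which is the real-line model with the fee fixed at zero. For two freely placed facilities on a line, the optimal deterministic SP ratio is linear in $n$~\cite{LSWZ,FT}.

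\paragraph*{Deliberately Degraded Outcomes.}
Wasting resources to align incentives is known as money burning~\cite{HR}. The closest uses of this idea lift a facility off the agents' line. Fullerton, Hu, and Plaxton~\cite{FHP} lift two facilities into the $\ell_1$ plane, where height acts exactly like our fee. They obtain a constant ratio for social cost, but only approximate strategyproofness: a lie may reduce an agent's cost by a constant factor. Gomes, Klumper, Sch\"afer, and Schl\"oter~\cite{GKSS} give an exactly SP $\sqrt2$-approximation for the maximum cost of one facility. They place it above the midpoint of the extreme reports, at a height of half their distance. Our pathway is likewise given by the midpoint and half-width of an interval. The difficulty here is to choose the interval so that exact strategyproofness and a constant ratio for social cost hold together. Our thresholds owe something to cost-sharing mechanisms~\cite{MS}, in which an agent's withdrawal can only worsen the terms on offer. In the entrance-fee model~\cite{MXBK}, fees are part of the input rather than chosen by the mechanism.

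\section{Preliminaries}\label{sec:model}

\paragraph{The Real-Line Model.}
The facility is at $0$, and the agents' locations form a profile $\mathbf x\in\mathbb R^n$. A pathway is a pair $(a,b)\in\mathbb R^2$ and is traversed for free. Label the endpoints so that $|a|\le|b|$, and call $b$ the \emph{center} and $h=|a|$ the \emph{fee}. An agent at $x$ has cost
\[
c(x)=\min\{|x|,\ |x-a|+|b|,\ |x-b|+|a|\}=\min\{|x|,\ |x-b|+h\}
\]
and \emph{gain} $u(x)=|x|-c(x)$. Write $z^+=\max\{z,0\}$. For $P\ge Q\ge0$, let $\pw PQ$ be the pathway with endpoints $-\frac{P-Q}2$ and $\frac{P+Q}2$. Its gain function is
\begin{equation}\label{eq:gain}
u(x)=\min\{(2x-P)^+,\ Q\}\qquad(x\in\mathbb R).
\end{equation}
Any pathway with $b\ge0$ has this gain function for $P=b+h$ and $Q=b-h$. A pathway with $b\le0$ gives no gain at positive locations.

\paragraph{The Obstacle Model.}
In the model of \cite{CLW}, facilities lie at both ends of $[0,1]$ and an obstacle lies at $o\in(0,1)$. A pathway has one endpoint on each side of $o$, and traversing it costs $k\in[0,1)$ times its length. By symmetry let $o\ge\frac12$, and put $\eta=1-o$ and $D=o/\eta$. We subtract $1$ from all locations in the right region. The regions become $[0,o)$ and $(-\eta,0]$, and a pathway becomes a pair $(-v,b)$ with $0\le v<\eta$ and $0\le b<o$. The cost at $x$ is then
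\begin{equation}\label{eq:obstacle}
\begin{cases}
\min\{x,\ |x-b|+k(1-b-v)+v\},&x\ge0,\\
\min\{|x|,\ |x+v|+k(1-b-v)+b\},&x\le0.
\end{cases}
\end{equation}
For $k=0$ this is the real-line cost of $(-v,b)$. The fee charged to agents in the longer region is then less than $\eta$.

\paragraph{Strategyproof Mechanisms.}
A mechanism maps profiles to pathways. It is \emph{strategyproof} if no agent can lower its true cost by changing its own report, and \emph{group strategyproof} if no joint change lowers the cost of every participant. Reports are arbitrary in the real-line model. In the obstacle model, each agent must report within its own region. The social cost $SC$ is the sum of the agents' costs, and $OPT$ is its minimum over feasible pathways. A $\rho$-approximation satisfies $SC\le\rho\,OPT$ on every profile. We use the following known facts.

\begin{lemma}[\cite{CLW}]\label{lem:known}
In both models:
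\begin{enumerate}
\item[(i)] some optimal pathway has an endpoint at $0$;
\item[(ii)] under an SP mechanism, agents sharing a location cannot lower their common cost by a joint misreport, and with the other reports fixed, their truthful cost is a continuous function of that location (within a region, in the obstacle model).
\end{enumerate}
In the obstacle model there is an SP $\frac n{1+k(n-1)}$-approximation.
\end{lemma}

For a profile $\mathbf x$ and $z\ge0$, put $x_{\max}=\max_ix_i$ and
\[
N(z)=|\{i:x_i\ge z\}|,\qquad L(z)=\sum_{x_i<z}|x_i|,\qquad
T_+=\sum_{x_i>0}x_i,\qquad T_-=\sum_{x_i<0}|x_i|.
\]

\section{Pathways from Support Rules}\label{sec:support}

By \eqref{eq:gain}, the gain of an agent beyond the center is $Q$, while the gain of an agent before the center is determined by $P$. A zero fee forces $P=Q$ and sets these two groups against each other. A positive fee lets us choose the two numbers separately. This section gives a general way to do so, with real-line costs throughout.

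A \emph{support rule} assigns to each profile a number $y\ge0$ and a set $G\subseteq(0,y]$. The set $G$ must be closed in $(0,\infty)$ and be a finite union of intervals, which may be single points. Whenever an agent at $x>0$ makes a permitted change of its report, the new values $(G',y')$ must satisfy:
\begin{enumerate}
\item[(M1)] $G'\cap(0,x]\subseteq G$;
\item[(M2)] if $x<y$, then $y'\ge\min\{y,2x\}$.
\end{enumerate}
In our applications, $G$ consists of the points at which the agents farther out outweigh the rest, and $y$ is a weighted quantile.

An \emph{offer} is a pair $(r,t)$ with $0<t\le r\le2t$ and $[\frac r4,t]\subseteq G$. Its \emph{value} is $2t-r$. It stands for the pathway $\pw r{2t-r}$, which has center $t$. The \emph{induced pathway} of the rule is $\pw PQ$, where
\begin{equation}\label{eq:induced}
\begin{aligned}
Q&=\text{the largest value of an offer, or $0$ if there is no offer},\\
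R&=\min\{r\ge y:[\tfrac r4,\tfrac r2]\subseteq G\},\text{ or $\infty$ if there is no such $r$},\\
P&=\min\{R,\ 2y-Q\}.
\end{aligned}
\end{equation}
A component of $G$ with endpoints $\alpha\le\beta$ contains the interval of an offer exactly when $\beta\ge2\alpha$. In that case its best offer is $(\max\{\beta,4\alpha\},\beta)$, of value $\min\{\beta,2\beta-4\alpha\}$. So $Q$ is well defined, and
\begin{equation}\label{eq:order}
0\le Q\le y\le P\le2y-Q.
\end{equation}
In particular, the induced pathway has center at most $y$ and fee at most $y-Q$.

\subsection{Incentives}

\begin{lemma}\label{lem:offer}
If $Q>0$, then some offer $(r,t)$ of value $Q$ has $r\le P$.
\end{lemma}

\begin{proof}
Choose a component with endpoints $\alpha,\beta$ whose best offer $(r,t)=(\max\{\beta,4\alpha\},\beta)$ has value $Q$. Then $r=2\beta-Q\le2y-Q$ and $R\ge y\ge\beta$. If $R<4\alpha$, then $\frac R4<\alpha\le\frac\beta2\le\frac R2$, and $[\frac R4,\frac R2]\subseteq G$ would extend the component to the left of $\alpha$. Hence $R\ge r$.
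\end{proof}

\begin{lemma}\label{lem:sp}
Under any support rule, an agent at $x>0$ cannot increase its gain from the induced pathway by misreporting.
\end{lemma}

\begin{proof}
Use primes for quantities after the misreport. We may assume that the agent's gain $g$ after the misreport is positive. Then $g=\min\{2x-P',Q'\}$, with $P'<2x$ and $Q'>0$. It suffices to show $Q\ge g$ and $2x-P\ge g$.

By Lemma~\ref{lem:offer}, the misreported profile has an offer $(r,t)$ of value $Q'$ with $r\le P'<2x$. By (M1), the pair $(r,\min\{t,x\})$ is an offer at the truthful profile. Therefore
\begin{equation}\label{eq:Qbound}
Q\ge2\min\{t,x\}-r=\min\{Q',2x-r\}\ge g.
\end{equation}
If $x\ge y$, then \eqref{eq:order} gives $2x-P\ge Q\ge g$, and we are done.

Suppose $x<y$. We show that $P\le P'$, which gives $2x-P\ge g$. Since $y'\le P'<2x$, condition (M2) yields $y\le y'\le P'$.

\textbf{Case 1: $P'=R'$ or $t>x$.}
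Then $[\frac{P'}4,\frac{P'}2]\subseteq G'$, either by the definition of $R'$ or because this interval lies in $[\frac r4,t]$. The interval also lies in $(0,x]$, so it is contained in $G$ by (M1). As $P'\ge y$, we get $P\le R\le P'$.

\textbf{Case 2: $P'=2y'-Q'$ and $t\le x$.}
The first inequality in \eqref{eq:Qbound} gives $Q\ge Q'$. Hence $P\le2y-Q\le2y'-Q'=P'$.
\end{proof}

\subsection{Social Cost}

We next compare the induced pathway with a pathway $(0,s)$. Losses caused by a large $y$ are charged to the agents beyond $s$. Losses caused by gaps in $G$ are charged to the other agents.

\begin{lemma}\label{lem:cost}
Fix a profile, a point $s>0$, and $K\ge1$. Suppose that
\begin{enumerate}
\item[(E1)] $zN(z)\le K\,L(z)$ for every $z\in(0,s]\setminus G$;
\item[(E2)] $\sum_{0<x_i<y}\min\{x_i,\frac y2\}\le K\sum_{x_i\ge y}x_i$.
\end{enumerate}
Let $c$ and $c^*$ be the cost functions of the induced pathway and of $(0,s)$. Then
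\[
\sum_i\bigl(c(x_i)-c^*(x_i)\bigr)^+\le2K\sum_ic^*(x_i).
\]
\end{lemma}

\begin{proof}
Rescale $\mathbf x$, $G$, and $y$ so that $s=1$. The gain from $(0,1)$ is $u^*(x)=\min\{(2x-1)^+,1\}$. The excess cost at $x$ is $e(x)=(u^*(x)-u(x))^+$, which is at most $1$ and vanishes for $x\le\frac12$. Put
\[
C_1=\sum_{x_i\le1}c^*(x_i)=\sum_{x_i\le1}\min\{|x_i|,1-x_i\},\qquad
C_2=\sum_{x_i>1}c^*(x_i)=\sum_{x_i>1}(x_i-1).
\]
If $\frac12\notin G$, then (E1) gives $\sum_ie(x_i)\le N(\frac12)\le2KL(\frac12)\le2KC_1$. So let $\alpha\le\frac12\le\beta$ be the endpoints of the component of $G$ containing $\frac12$. Define
\[
\gamma=\min\{\beta,1\},\qquad A=\frac{(4\gamma-2)\alpha}{\gamma},\qquad B=2-2\gamma,
\]
and two nonnegative functions
\[
w(x)=A\,\ind[x\ge\alpha]+B\,\ind[x>\gamma],\qquad
d(x)=\min\{u^*(x),(y-1)^+\}\,\ind[x<y].
\]
The lemma follows from the next three steps.

\textbf{Step 1: $\sum_iw(x_i)\le2KC_1$.}
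Letting $z\uparrow\alpha$ and $z\downarrow\gamma$ in (E1) gives
\[
\alpha N(\alpha)\le K\sum_{x_i<\alpha}|x_i|
\qquad\text{and, if }\gamma<1,\qquad
\gamma\,|\{i:x_i>\gamma\}|\le K\sum_{x_i\le\gamma}|x_i|.
\]
The first inequality is trivial if $\alpha=0$. Add the two with weights $\frac{4\gamma-2}\gamma$ and $\frac{2-2\gamma}\gamma$; the second weight is zero if $\gamma=1$. The left side becomes $\sum_iw(x_i)$. The weights sum to $2$, so an agent with $x_i<\alpha$ contributes $2K|x_i|=2Kc^*(x_i)$ on the right. An agent with $\alpha\le x_i\le\gamma$ contributes $2K\frac{1-\gamma}\gamma x_i\le2K\min\{x_i,1-x_i\}$.

\textbf{Step 2: $\sum_id(x_i)\le2KC_2$.}
We may assume $y>1$. Put $\mu=2-\frac2y$. For $0<x<y$ we have $d(x)\le\mu\min\{x,\frac y2\}$. Indeed, for $x\ge\frac y2$ the right side equals $y-1$, and for $x<\frac y2$ it equals $2x-\frac{2x}y\ge(2x-1)^+$. By (E2),
\[
\sum_id(x_i)\le K\sum_{x_i\ge y}\mu x_i\le2K\sum_{x_i\ge y}(x_i-1)\le2KC_2.
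\]

\textbf{Step 3: $e(x)\le w(x)+d(x)$ for all $x$.}
Let $x>\frac12$, so that $w(x)=A+B\,\ind[x>\gamma]$. Note that
\begin{equation}\label{eq:ustar}
u^*(x)\le2\gamma-1+B\,\ind[x>\gamma].
\end{equation}
If $\gamma\le2\alpha$, then $A\ge2\gamma-1$ and $e(x)\le u^*(x)\le w(x)$. So assume $\gamma>2\alpha$. Then
\[
A=4\alpha-\frac{2\alpha}\gamma\ge(4\alpha-1)^+,\qquad
Q\ge\min\{\gamma,2\gamma-4\alpha\}\ge2\gamma-1-A.
\]
Together with \eqref{eq:ustar}, this gives $u^*(x)-Q\le w(x)$. The claim thus holds whenever $u(x)=Q$, which by \eqref{eq:order} includes every $x\ge y$. It remains to treat $x<y$ with $u(x)=(2x-P)^+$.

If $y>2\gamma$, then \eqref{eq:ustar} gives $d(x)\ge\min\{u^*(x),2\gamma-1\}\ge u^*(x)-w(x)$, which suffices. If $y\le2\gamma$, then $r=\max\{y,4\alpha\}\le2\gamma$ satisfies $[\frac r4,\frac r2]\subseteq G$. Hence $P\le r\le1+(y-1)^++A$, and
\[
u^*(x)-u(x)\le\min\{u^*(x),P-1\}\le d(x)+A\le d(x)+w(x).\qedhere
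\]
\end{proof}

\section{Improved Bounds for the Real-Line Pathway Model}\label{sec:line}

\subsection{A Deterministic 3-Approximation}

We choose $G$ and $y$ so that (E1) and (E2) hold with $K=1$. Let
\begin{equation}\label{eq:rule}
\begin{aligned}
G&=\{z\in(0,x_{\max}]:zN(z)\ge L(z)\},\\
y&=\max\{z\in(0,x_{\max}]:F(z)\ge0\},\qquad
F(z)=\sum_{x_i\ge z}x_i-\sum_{0<x_i<z}\min\{x_i,\tfrac z2\}.
\end{aligned}
\end{equation}
Here and below, $y=0$ if its defining set is empty.

\begin{lemma}\label{lem:rule}
Formula \eqref{eq:rule} defines a support rule for unrestricted reports.
\end{lemma}

\begin{proof}
On $(0,\infty)$, both $zN(z)-L(z)$ and $F(z)$ are piecewise linear and left-continuous, and all their jumps are downward. So $G$ has the required form and the maximum defining $y$ is attained. Comparing the contributions of each agent gives $F(z)\ge zN(z)-L(z)$, so $G\subseteq(0,y]$.

For $z\le x$, a truthful agent at $x$ contributes $z$ to $zN(z)-L(z)$, and no report contributes more. This proves (M1).

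For (M2), let $0<x<y$ and $z=\min\{y,2x\}$. The function $F$ is nonincreasing, so $F(z)\ge0$. The truthful agent contributes $-\frac z2$ to $F(z)$, and no report contributes less. Moreover, some other agent lies at or beyond $y\ge z$. Hence $y'\ge z$.
\end{proof}

\begin{mechanism}[\textsc{BalancedFee}]\label{mec:main}
If $T_+\ge T_-$, return the pathway \eqref{eq:induced} induced by \eqref{eq:rule}. Otherwise, compute this pathway for $-\mathbf x$ and return its reflection about $0$.
\end{mechanism}

\begin{theorem}\label{thm:main}
In the real-line model, Mechanism~\ref{mec:main} is strategyproof and is a $3$-approximation for social cost. Its ratio is exactly $3$ for every $n\ge2$.
\end{theorem}

\begin{proof}
Let $\pw PQ$ be induced by \eqref{eq:rule} at an arbitrary profile. If $Q>0$, then $G$ contains a point $z<x_{\max}$, so $T_+>zN(z)\ge L(z)\ge T_-$. Thus $Q=0$ whenever the mechanism reflects, and in that case its output also gives no gain at positive locations. The gain at any $x>0$ is therefore given by $\pw PQ$ on \emph{every} reported profile. By Lemma~\ref{lem:sp}, no agent at a positive location can profit from any report, positive or not. Negative locations are symmetric, since $T_-\le T_+$ forces $Q=0$ at $-\mathbf x$. An agent at $0$ always has cost zero.

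Let $c$ be the cost function of the output. We claim that for every $s\in\mathbb R$, with $c^*(x)=\min\{|x|,|x-s|\}$,
\begin{equation}\label{eq:excess}
\sum_i\bigl(c(x_i)-c^*(x_i)\bigr)^+\le2\sum_ic^*(x_i).
\end{equation}
By symmetry assume $T_+\ge T_-$. For $s>0$, apply Lemma~\ref{lem:cost} with $K=1$. For $s\le0$, every agent at a positive location has $c^*(x_i)=x_i\ge c(x_i)$. The left side is then at most $T_-\le T_+\le\sum_ic^*(x_i)$. Now \eqref{eq:excess} and Lemma~\ref{lem:known}(i) give $SC\le3\,OPT$.

For tightness, put one agent at $-1$, one at $2$, and the rest at $0$. Then $G=[1,2]$ and $Q=0$, so $SC=3$, while $OPT=1$.
\end{proof}

The profile $(1,1,2)$ shows how the mechanism escapes the GSP lower bound. Here $G=(0,1]\cup\{2\}$, $y=2$, $Q=1$, and $P=2$. The pathway has center $\frac32$ and fee $\frac12$, and each agent has cost $1$. If all three report $\frac32$, the fee disappears and each true cost falls to $\frac12$. No agent can gain by acting alone.

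\subsection{A Lower Bound Above 2}

Fix an SP mechanism, a set $S$ of agents, and the reports of everyone else. Let $U(t)$ be the truthful gain of the members of $S$ when they all lie at $t\ge0$. The next lemma says that $U$ can start to grow only if agents nearer the facility are left with nothing.

\begin{lemma}\label{lem:first}
The function $U$ is continuous and nondecreasing. If $U(t_0)<\delta\le U(t_1)$, then there is $t\in(t_0,t_1]$ such that $U(t)=\delta$ and the output at this profile gives zero gain on $[0,t-\frac\delta2]$.
\end{lemma}

\begin{proof}
Let $u_t$ be the gain function of the output when $S$ reports $t$. By Lemma~\ref{lem:known}(ii), $U$ is continuous and $U(t')\ge u_t(t')$ for all $t,t'$. Each $u_t$ is nondecreasing on $[0,\infty)$, and hence so is $U$.

Let $t$ be the least point with $U(t)=\delta$. As $\delta>0$, the output at $t$ has center $b>0$. If $b<t$, then $U(b)\ge u_t(b)=u_t(t)=\delta$, contrary to the choice of $t$. So $b\ge t$, and \eqref{eq:gain} gives $P=2t-\delta$.
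\end{proof}

\begin{theorem}\label{thm:lower}
In the real-line model with $n\ge1.1\cdot10^6$, no deterministic strategyproof mechanism is a $2.09$-approximation for social cost.
\end{theorem}

\begin{proof}
Suppose one is, and let $\rho=2.09$ and $\epsilon=10^{-6}$. Fix $1{,}095{,}000$ agents at $\epsilon$, so that their locations sum to $\Lambda=1.095$. Call $310$ further agents \emph{active}, number them $1,\dots,310$, and fix all others at $0$.

\textbf{Claim.} \emph{Suppose that $m\ge1$ active agents, the leaders, lie at $t>\epsilon$, that the other active agents lie in $[\epsilon,t)$, and that every nonleader has zero gain. Then $t>\frac1m$.}

To prove this, move the nonleaders at the largest location above $\epsilon$ down to the next occupied location. Their gain remains zero by the monotonicity in Lemma~\ref{lem:first}, and so the gain is zero at all smaller nonnegative locations too. Repeating this, we may assume that all active nonleaders lie at $\epsilon$. If the leaders' gain is now at most $2\epsilon$, put $t'=t$. Otherwise apply Lemma~\ref{lem:first} to the leaders with $t_0=\epsilon$ and $\delta=2\epsilon$, and move them to the resulting point $t'\le t$. Since a gain never exceeds the distance to $0$, we have $t'\ge2\epsilon$ in this case. In both cases the nonleaders have zero gain and the leaders have gain at most $2\epsilon$. Comparison with the pathway $(0,\epsilon)$ gives
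\[
\Lambda+m(t'-2\epsilon)\le\rho\,m(t'-\epsilon).
\]
Hence $1.095\le1.09\,mt'\le1.09\,mt$, which proves the claim.

For $210\le m\le310$, consider the profile in which active agents $1,\dots,m$ lie at $t$ and each active agent $j>m$ lies at $\frac1j-2\epsilon$. Let $U_m(t)$ be the gain at $t$. We show by downward induction that $U_m(\frac1m)\le2\epsilon$. If this failed for $m=310$, Lemma~\ref{lem:first} with $t_0=\epsilon$ and $\delta=2\epsilon$ would give $t\in[2\epsilon,\frac1m]$ with zero gain at $\epsilon$. This contradicts the claim.

Now let $m<310$ and $t_0=\frac1{m+1}$, and assume $U_{m+1}(t_0)\le2\epsilon$. Agent $m+1$ cannot profit by reporting $t_0-2\epsilon$, so $U_m(t_0)\le2\epsilon$. Suppose $U_m(t_1)>2\epsilon$ for some $t_1$. Lemma~\ref{lem:first} with $\delta=\min\{U_m(t_1),4\epsilon\}$ gives a point $t\in(t_0,t_1]$ at which
\begin{equation}\label{eq:nogain}
\text{the leaders have gain at most $4\epsilon$ and all other agents have zero gain.}
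\end{equation}
By the claim, $t_1\ge t>\frac1m$. Thus $U_m(\frac1m)\le2\epsilon$, completing the induction.

Finally, take $m=210$. As $t_1\to\infty$, the pathway $(0,t_1)$ keeps $OPT$ bounded, so $U_{210}(t_1)>2\epsilon$ for large $t_1$. Hence \eqref{eq:nogain} holds for some $t>\frac1{210}$. Put $H=\sum_{j=211}^{310}\frac1j\ge\ln\frac{311}{211}>0.3879$. At this profile, using $(0,t)$ to bound the optimum,
\[
SC\ge\Lambda+H-200\epsilon+210(t-4\epsilon),\qquad
OPT\le\Lambda+100t-H+200\epsilon.
\]
Therefore
\[
SC-\rho\,OPT\ge3.09H-1.09\Lambda+t-1458\epsilon>1.1986-1.1936-0.0015>0,
\]
a contradiction.
\end{proof}

\section{Deterministic Mechanisms for a Fixed Obstacle}\label{sec:obstacle}

We now fix the obstacle and use the coordinates of \eqref{eq:obstacle}. Approximation guarantees must hold for every division of the agents between the regions.

\subsection{Regions of Equal Length}

When $o=\frac12$, there is room for every fee that Mechanism~\ref{mec:main} uses. We handle a positive traversal cost by moving the exit a little farther, so that the added cost does not depend on the center.

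\begin{mechanism}\label{mec:central}
Run Mechanism~\ref{mec:main}. Up to reflection, its output has center $b\ge0$ and fee $h$. If $b-h\le k$, return $(0,0)$. Otherwise return $(-v,b)$ with $v=\frac{h+kb}{1-k}$, reflected in the same way.
\end{mechanism}

\begin{theorem}\label{thm:central}
For $o=\frac12$ and every $0\le k<1$, Mechanism~\ref{mec:central} is strategyproof and is a $3$-approximation for social cost.
\end{theorem}

\begin{proof}
Let $c$ be the real-line cost function of the output of Mechanism~\ref{mec:main}. By \eqref{eq:order}, $b\le y<\frac12$. If $b-h>k$, then $(1-k)v<b-k(1-b)\le(1-k)b$, so $v<b$ and the output is feasible. By \eqref{eq:obstacle}, the pathway route then costs $|x-b|+h+k$ for $x\ge0$, and at least $|x|$ for $x\le0$. If $b-h\le k$, then every agent has cost $|x|$, and $|x|\le c(x)+k$. In both cases the cost at $x$ is $\min\{|x|,c(x)+k\}$. This is nondecreasing in $c(x)$, so strategyproofness follows from Theorem~\ref{thm:main}.

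By Lemma~\ref{lem:known}(i), some optimal pathway joins $0$ to a point $s$ with $|s|<\frac12$. Put $c_i^*=\min\{|x_i|,|x_i-s|\}$. The traversal cost is $k(1-|s|)\ge\frac k2$, so $OPT\ge\sum_i\min\{|x_i|,c_i^*+\frac k2\}$. By \eqref{eq:excess},
\[
SC\le\sum_i\min\{|x_i|,c_i^*+k\}+2\sum_ic_i^*
\le\sum_i\min\{3|x_i|,3c_i^*+k\}\le3\,OPT.\qedhere
\]
\end{proof}

\subsection{Arbitrary Regions: An Upper Bound}

Let $k=0$. To keep the fee below $\eta$, we cap the agents' weights, so that far from the facility the tests defining $G$ and $y$ coincide. The cap undervalues distant agents by a factor of up to $2D$. We split this error evenly by multiplying their weights by $\sqrt{2D}$.

Put $\tau=\frac\eta2$, $K=\sqrt{2D}=\sqrt{o/\tau}$, and $\bar z=\min\{z,\tau\}$. Let
\begin{equation}\label{eq:capped}
\begin{aligned}
W(z)&=T_-+\sum_{0<x_i<z}\min\{x_i,\tfrac{\bar z}2\},\\
G&=\{z\in(0,x_{\max}]:K\bar zN(z)\ge W(z)\},\\
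y&=\max\Bigl\{z\in(0,x_{\max}]:K\sum_{x_i\ge z}\bar x_i\ge W(z)\Bigr\}.
\end{aligned}
\end{equation}

\begin{mechanism}[\textsc{CappedFee}]\label{mec:capped}
If $T_-\le KT_+$, compute the pathway $\pw PQ$ induced by \eqref{eq:capped}. Return it if $Q>0$, and return $(0,0)$ if $Q=0$. If $T_->KT_+$, multiply all positive reports by $K$ and return the output of Mechanism~\ref{mec:main} on this stretched profile.
\end{mechanism}

\begin{theorem}\label{thm:capped}
For $k=0$ and every obstacle position, Mechanism~\ref{mec:capped} is strategyproof and is a $(1+\sqrt{8D})$-approximation for social cost.
\end{theorem}

\begin{proof}
We first check that \eqref{eq:capped} is a support rule for reports within an agent's region. Put $g(z)=K\bar zN(z)-W(z)$ and $f(z)=K\sum_{x_i\ge z}\bar x_i-W(z)$. Both are piecewise linear and left-continuous with only downward jumps. Also $f\ge g$, and $f$ is nonincreasing. For $z\le x$, a truthful agent at $x>0$ contributes $K\bar z$ to $g(z)$, the most that any report can. If $x<y$ and $z=\min\{y,2x\}$, it contributes $-\frac{\bar z}2$ to $f(z)$, the least that any nonnegative report can. So (M1) and (M2) follow as in Lemma~\ref{lem:rule}.

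\textbf{Feasibility.}
In the first branch with $Q>0$, the center is at most $y<o$ and the fee is at most $y-Q$. We need $y-Q<2\tau=\eta$, which is clear if $y\le2\tau$. If $y>2\tau$, then $[\tau,y]\subseteq G$, because $f=g$ on $[\tau,\infty)$. Hence $Q\ge\min\{y,2y-4\tau\}>y-2\tau$. In the second branch Mechanism~\ref{mec:main} reflects, so both endpoints have absolute value at most $|\min_ix_i|<\eta\le o$.

\textbf{Strategyproofness.}
If \eqref{eq:capped} gives $Q>0$, then $G$ contains some $z$, and $T_-\le W(z)\le K\bar zN(z)\le KT_+$. So on every profile, the gain at positive locations is that of the pathway induced by \eqref{eq:capped}, and Lemma~\ref{lem:sp} applies. The gain at negative locations is always that of Mechanism~\ref{mec:main} on the stretched profile, since both are zero when $T_-\le KT_+$. For these agents Theorem~\ref{thm:main} applies.

\textbf{Approximation.}
Let an optimal pathway join $0$ to $s\in(-\eta,o)$. We show $SC\le(1+2K)OPT$.

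Suppose $T_->KT_+$. If $s\ge0$, then $SC\le T_++T_-\le2T_-\le2\,OPT$. If $s<0$, agents at positive locations have no excess cost. The social cost of $(0,s)$ on the stretched profile is at most $K\,OPT$, so \eqref{eq:excess} bounds the excess of the other agents by $2K\,OPT$.

Suppose $T_-\le KT_+$. If $s\le0$, then $SC\le(1+K)T_+\le(1+K)OPT$. If $s>0$, the output has the same costs as $\pw PQ$, and we verify the hypotheses of Lemma~\ref{lem:cost}. For $z\in(0,s]\setminus G$ we have $z\le K^2\bar z$ and $K\bar zN(z)\le W(z)\le L(z)$, which gives (E1). Condition (E2) is trivial for $y=0$. For $y>0$,
\[
\sum_{0<x_i<y}\min\{x_i,\tfrac y2\}\le\frac y{\bar y}\,W(y)
\le K\sum_{x_i\ge y}\frac y{\bar y}\,\bar x_i\le K\sum_{x_i\ge y}x_i,
\]
because $z/\bar z$ is nondecreasing and at least $1$.
\end{proof}

Since $n$ and $D$ are public, we may use the $n$-approximation of Lemma~\ref{lem:known} whenever its guarantee is better. This gives the ratio $\min\{n,1+\sqrt{8D}\}$.

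\subsection{Arbitrary Regions: A Matching Lower Bound}

The following proof is a quantitative version of the argument by which \cite{CLW} obtains $n-1$ as $\eta\to0$.

\begin{theorem}\label{thm:obstacle-lower}
For $k=0$ and every obstacle position, each deterministic strategyproof mechanism has social-cost approximation ratio at least $\frac15\min\{n,\sqrt D\}$.
\end{theorem}

\begin{proof}
Let $M=\min\{n,\sqrt D\}$. We may assume $M\ge5$. Suppose a mechanism has ratio $\rho<\frac M4$, and put $p=\lceil\frac M2\rceil\le n-1$. Then $\rho<\frac p2$ and $4\rho p<\frac{M^2}2+M\le M^2-7\le D-7$. We can therefore choose $r$ with $(4\rho p+7)\eta<r<o$.

Place $p$ agents at $t\in[4\eta,r]$, one further agent at $r$, and the rest at $0$. The common cost $q(t)$ of the $p$ agents is continuous, and $q(r)=0$ because $OPT=0$ there. At $t=4\eta$ we have $OPT\le4p\eta$, so the agent at $r$ has cost less than $r-7\eta$. The output $(-v,b)$ then has $b>7\eta$, and $q(4\eta)>3\eta$.

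Hence some $t\ge4\eta$ has $q(t)=3\eta$. For the output $(-v,b)$ at this profile, put $\Delta=|t-b|=3\eta-v$. Then $\Delta>2v$ and $b\ge t-\Delta>v$. Move the single agent from $r$ to $b$. It could obtain cost $v<b$ by reporting $r$, so the new output $(-v',b')$ satisfies $|b-b'|\le v$. Each of the $p$ agents now has cost at least $\Delta-v>\frac\Delta2$, while the pathway $(0,t)$ gives $OPT\le\Delta$. Thus $\rho>\frac p2$, a contradiction.
\end{proof}

\section{Conclusion}

An exit away from the facility is never needed for optimization, but it changes what deterministic strategyproof mechanisms can achieve. On the real line it lowers the optimal social-cost ratio from at least $n-1$ to at most $3$. In the obstacle model with free traversal, the room available for such an exit determines the ratio, which is $\Theta(\min\{n,\sqrt D\})$.

We have not determined the exact constant on the real line, which lies between $2.09$ and $3$ for large $n$. We also leave open the optimal ratio for a fixed obstacle when the regions are unequal and $k>0$. Finally, it would be interesting to know whether support rules extend to two freely placed facilities with fees, where they might give an exactly strategyproof counterpart of the result of \cite{FHP}.

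\end{document}
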